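\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The sharp last-iterate rate of the cut-and-project method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cut-and-project method minimizes a smooth convex function by Bregman projections onto Baillon--Haddad halfspaces. With a constant step-size in place of the projection it becomes the linearized Bregman iteration, whose error after $N$ steps is $O(1/N)$ for every strongly convex kernel. We determine the rate of the exact method and find that it is different. The last iterate always has error $O(N^{-1/3})$, and this is the sharp dimension-free rate when the kernel is a quadratic plus a Lipschitz convex function. More generally, if the added function has a $(p-1)$-H\"older gradient, $1\le p\le2$, the worst-case error is of exact order $N^{-(3p-2)/(p+2)}$. We also find the condition number of the kernel up to which the method is monotone. Finally, for least squares with the usual sparsity kernel, we show that the initial Bregman distance alone guarantees no rate.
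\end{abstract}

\section{Introduction}

Linearized Bregman iterations \cite{yin} look for a structured minimizer of a convex function $f$ with $L$-Lipschitz gradient. The structure is encoded in a $\mu$-strongly convex kernel $\omega$, which is usually nonsmooth, the standard choice being $\omega(x)=\lambda\|x\|_1+\frac12\|x\|^2$. One iteration reads
\begin{equation}\label{iter}
x_{k+1}^*=x_k^*-t_k\nabla f(x_k),\qquad x_{k+1}=\nabla\omega^*(x_{k+1}^*).
\end{equation}
Dai, Deng and Zhang \cite{ddz} explained this scheme geometrically. Every minimizer of $f$ belongs to the halfspace
\begin{equation}\label{cut}
H_k=\Big\{x:\ \ip{\nabla f(x_k)}{x_k-x}\ge\tfrac1L\|\nabla f(x_k)\|^2\Big\},
\end{equation}
and the Bregman projection of $x_k$ onto $H_k$ has the form \eqref{iter}. The corresponding $t_k$ is called the exact step-size. Their method combines the cuts used by Beck and Sabach \cite{bs} with the nonsmooth Bregman projections of Lorenz, Sch\"opfer and Wenger \cite{lsw}.

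Two kinds of rates are available for \eqref{iter}. Under error bounds or growth conditions one has linear convergence \cite{ly,sl,ddz}. Without such conditions, step-sizes $t_k\le\mu/L$ give decreasing function values and
\begin{equation}\label{classic}
f(x_N)-\min f\le \frac{D_0}{\sum_{k<N}t_k},
\end{equation}
where $D_0$ is the initial Bregman distance to a minimizer; see \cite[Theorem 4.3]{ddz}, and \cite{bbt,lfn} for differentiable kernels. Exact Bregman projections onto other cuts, built from function values, are studied in \cite{glw,kdpt}.

The bound \eqref{classic} appears to cover the exact method, because \cite[Theorem 3.1]{ddz} places the exact step-size in $(0,\mu/L]$. However, the proof of that statement uses the Lipschitz continuity of $\nabla\omega^*$ in the wrong direction. The exact step-size is in fact \emph{at least} $\mu/L$, as it is for the cuts of \cite[Theorem 2.8]{lsw}, and it can be arbitrarily large. The descent lemma of \cite{ddz} is unaffected, but it gives no rate for the current iterate. We are led to ask:
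\begin{quote}
\textit{How fast does $f(x_N)$ converge when the projections onto the cuts are carried out exactly?}
\end{quote}

The answer depends on the smoothness of the kernel, which plays no role in \eqref{classic}. Our results are the following.

\begin{itemize}
\item For every instance of the setting of \cite{ddz}, the exact method satisfies $f(x_N)-\min f=O(N^{-1/3})$ (Corollary \ref{cor:all}). We know of no earlier last-iterate rate for it that does not assume a growth condition.

\item If $\omega-\frac12\|\cdot\|^2$ is convex with $(p-1)$-H\"older subgradients, the worst-case error has exact order
\[
N^{-\beta_p},\qquad \beta_p:=\frac{3p-2}{p+2},\qquad 1\le p\le2,
\]
with no logarithmic gap (Theorem \ref{thm:sharp}). Thus for every $p<2$ the exact projection is polynomially slower in the worst case than the constant step-size. The loss comes from rare spikes, since the best iterate keeps the rate $1/N$.

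\item For kernels with Lipschitz gradient, the function values always decrease if the condition number is at most $3+2\sqrt2$, and this threshold is sharp. For least squares with the standard sparsity kernel, the error at an arbitrarily late iteration can exceed $LD_0/100$ (Section \ref{sec:ex}).
\end{itemize}

Several ingredients have known sources. Using earlier iterates as comparison points is the usual route to last-iterate bounds for subgradient methods \cite{sz,zg}. Treating H\"older smoothness as smoothness up to an additive error goes back to \cite{dgn}. Building a hard instance by interpolating a prescribed trajectory follows \cite{dt,thg}, and Lemma \ref{lem:interp} is a finite version of an extension theorem in \cite{alm}. The new ingredients are the treatment of long steps in Theorem \ref{thm:upper} and the trajectory in Section \ref{sec:lower}.

Section \ref{sec:pre} collects the tools. Section \ref{sec:method} describes the method and its basic inequalities. Section \ref{sec:conv} proves the upper and lower bounds, and Section \ref{sec:ex} contains two low-dimensional examples.

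\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
All functions are real valued on a Euclidean space $\RR^n$ with norm $\|\cdot\|$. We write $\omega^*$ for the conjugate of $\omega$, $e_i$ for coordinate vectors, and $a_+=\max\{a,0\}$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on $p$.

\subsection{Convex analysis tools}
If $f$ is convex with $L$-Lipschitz gradient, then for all $x,y$ \cite[Theorem 2.1.5]{nes}
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla f(y)-\nabla f(x)\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2 .
\end{equation}

\begin{definition}
Let $1\le p\le2$. A convex function $J$ is $(p,\Lambda)$-smooth if $\|v-v'\|\le\Lambda\|x-x'\|^{p-1}$ whenever $x\ne x'$, $v\in\partial J(x)$ and $v'\in\partial J(x')$.
\end{definition}

For $p=1$ these are the Lipschitz convex functions. Integration along a segment shows that $J(x')-J(x)-\ip{v}{x'-x}\le\Lambda\|x'-x\|^p$.

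\begin{lemma}\label{lem:interp}
Let $1\le p<2$ and $\theta=1-1/p$. Suppose that finitely many triples $(x_k,v_k,J_k)$ satisfy
\[
\Delta_{ij}:=J_i-J_j-\ip{v_j}{x_i-x_j}>0,\qquad \|v_i-v_j\|\le C\Delta_{ij}^{\theta}\qquad(i\ne j).
\]
Then there is a $(p,\Lambda)$-smooth convex function $J$, with $\Lambda$ depending only on $p$ and $C$, such that $\partial J(x_k)=\{v_k\}$ for all $k$.
\end{lemma}

\begin{proof}
For $p=1$ take $J(x)=\max_k\{J_k+\ip{v_k}{x-x_k}\}$. Only the $k$th piece is active at $x_k$. All subgradients lie in the convex hull of the $v_k$, whose diameter is at most $C$.

For $p>1$ put $q=1/\theta>2$ and $J=\Psi^*$, where
\[
\Psi(v)=\max_k\big\{\ip{v}{x_k}-J_k+C^{-q}\|v-v_k\|^q\big\}.
\]
The function $J$ is finite since $\Psi$ grows superlinearly. At $v=v_j$, the $k$th term minus the $j$th equals $C^{-q}\|v_j-v_k\|^q-\Delta_{kj}\le0$. Hence $x_j\in\partial\Psi(v_j)$, that is, $v_j\in\partial J(x_j)$. Recall the uniform convexity inequality
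\[
\|b\|^q\ge\|a\|^q+q\|a\|^{q-2}\ip{a}{b-a}+2^{2-q}\|b-a\|^q .
\]
Each $x\in\partial\Psi(v)$ is a convex combination of gradients of active terms, so
$\Psi(v')\ge\Psi(v)+\ip{x}{v'-v}+2^{2-q}C^{-q}\|v'-v\|^q$. Adding the same inequality for $x'\in\partial\Psi(v')$ gives $\|x-x'\|\ge2^{3-q}C^{-q}\|v-v'\|^{q-1}$. Thus $\partial J$ is single valued and H\"older continuous with exponent $1/(q-1)=p-1$.
\end{proof}

\subsection{Bregman distance tools}
For a $\mu$-strongly convex $\omega$ and $x^*\in\partial\omega(x)$, let
\[
D_\omega^{x^*}(u,x)=\omega(u)-\omega(x)-\ip{x^*}{u-x}\ \ge\ \frac\mu2\|u-x\|^2 .
\]
We write $D(u,x)$ when the subgradient attached to $x$ is clear. The definition gives the three-point identity
\begin{equation}\label{three}
D(u,y)=D(u,x)-D(y,x)+\ip{x^*-y^*}{u-y}.
\end{equation}

\begin{lemma}\label{lem:mod}
Suppose that $D_\omega^{x^*}(u,x)\le\rho(\|u-x\|)$ for all $u\ne x$ and $x^*\in\partial\omega(x)$, where $\rho(r)/r^2$ is nonincreasing. Then for every $r>0$, $x^*\in\partial\omega(x)$ and $y^*\in\partial\omega(y)$,
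\[
\|x^*-y^*\|^2\le\frac{4\rho(r)}{r^2}\max\{D(y,x),\rho(r)\}.
\]
\end{lemma}

\begin{proof}
Write the maximum as $b^2\rho(r)$ with $b\ge1$. Choose $u$ so that $u-y$ has length $br$ and the direction of $x^*-y^*$. Since $D(u,x)\ge0$, identity \eqref{three} gives
$br\|x^*-y^*\|\le D(y,x)+\rho(br)\le2b^2\rho(r)$.
\end{proof}

\section{The exact cut-and-project method}\label{sec:method}

\subsection{The problem formulation}
As in \cite{ddz}, $f$ is convex with $L$-Lipschitz gradient and attains its minimum $\bar f$, and $\omega$ is $\mu$-strongly convex. We start from $x_0^*\in\partial\omega(x_0)$, fix any minimizer $\bar x$ of $f$, and put
\[
D_0=D(\bar x,x_0),\qquad g_k=\nabla f(x_k).
\]
By the optimality conditions for the projection onto \eqref{cut}, the exact method is the iteration \eqref{iter} with any $t_k>0$ such that
\begin{equation}\label{exact}
\ip{g_k}{x_k-x_{k+1}}=\tfrac1L\|g_k\|^2 .
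\end{equation}
The point $x_{k+1}$ is unique, and so is $t_k$ if $\omega$ is differentiable at $x_{k+1}$. If $g_k=0$, the method stays at the minimizer $x_k$ and there is nothing to prove. We therefore assume that $g_k\ne0$ for $k<N$.

Replacing $(f,\omega)$ by $((f-\bar f)/L,\omega/\mu)$ preserves the points $x_k$ and multiplies the step-sizes by $L/\mu$. In the proofs of Sections \ref{sec:method} and \ref{sec:conv} we use this to assume $L=\mu=1$ and $\bar f=0$.

\subsection{Sketch of idea}
Condition \eqref{exact} fixes the component of $x_{k+1}-x_k$ along the gradient. It says nothing about the orthogonal component, which can be much longer and can increase $f$.

To bound this effect we compare $x_N$ with every earlier iterate $x_j$. The comparison leaves an error term $\ip{g_j}{x_j^*-x_N^*}$. Since $t_jg_j=x_j^*-x_{j+1}^*$, these terms telescope in the Euclidean norm of the \emph{dual} variable, up to the squared lengths of the dual steps. The smoothness of $\omega$ controls those lengths, except on steps that make very little Bregman progress. Balancing the two kinds of steps produces the exponent $\beta_p$.

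The lower bound ends with many steps of the exceptional kind. Successive gradients are nearly orthogonal, and each step moves the dual variable far and the primal variable little. One last projection then moves the primal variable a long way from the minimizers.

\subsection{Descent lemma}
We use the nonnegative quantities
\[
d_k=D(x_{k+1},x_k),\qquad h_k=f(x_k)-\bar f-\tfrac1{2L}\|g_k\|^2 .
\]

\begin{lemma}\label{lem:descent}
The exact method satisfies $t_k\ge\mu/L$ and $d_k\ge\frac{\mu}{2L^2}\|g_k\|^2$. Moreover,
\begin{align}
D(\bar x,x_{k+1})&\le D(\bar x,x_k)-d_k-t_kh_k,\label{desc}\\
D(x_j,x_{k+1})&\le D(x_j,x_k)-d_k+t_k\Big(h_j-h_k+\tfrac1L\ip{g_j}{g_k}\Big)\quad\text{for all } j.\label{comp}
\end{align}
In particular $\sum_k(f(x_k)-\bar f)\le LD_0/\mu$.
\end{lemma}

\begin{proof}
By \eqref{exact} and the Lipschitz continuity of $\nabla\omega^*$, we have $\|g_k\|\le\|x_k-x_{k+1}\|\le t_k\|g_k\|$. This gives the first two claims. Identity \eqref{three} reads
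\begin{equation}\label{step}
D(u,x_{k+1})=D(u,x_k)-d_k+t_k\ip{g_k}{u-x_{k+1}}.
\end{equation}
By \eqref{exact} and the left inequality in \eqref{smooth},
\[
\ip{g_k}{u-x_{k+1}}=\ip{g_k}{u-x_k}+\|g_k\|^2\le f(u)-\tfrac12\|\nabla f(u)\|^2-h_k+\ip{\nabla f(u)}{g_k}.
\]
Taking $u=\bar x$ and $u=x_j$ yields \eqref{desc} and \eqref{comp}. Finally $f(x_k)\le d_k+t_kh_k$, so the last claim follows by summing \eqref{desc}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Upper bounds for the last iterate}

\begin{theorem}\label{thm:upper}
Let $N\ge1$, $\kappa\ge1$, $\delta\ge0$ and $\bar x^*\in\partial\omega(\bar x)$. Suppose that
\begin{equation}\label{hyp}
\|x^*-y^*\|^2\le\kappa\mu\max\{D(y,x),\delta\}
\end{equation}
whenever $(x,x^*)$ and $(y,y^*)$ are among $(\bar x,\bar x^*),(x_0,x_0^*),\dots,(x_N,x_N^*)$. Then the exact method satisfies
\[
f(x_N)-\bar f\le\frac{32\kappa D_0}{\sum_{k<N}t_k}+\frac{5L}{\mu}\sqrt\kappa\,\delta .
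\]
\end{theorem}

\begin{proof}
Since $f(x_N)\le\frac12\|x_N-\bar x\|^2\le D_0$, we may assume that $\delta\le D_0$. Put $a=6\kappa$ and $T=\sum_{k<N}t_k$. For $0\le j\le N$ define
\[
S_j=a+\sum_{k=j}^{N-1}t_k,\qquad P_j=\sum_{k=j}^{N-1}t_kh_k,\qquad R_j=\sum_{k=j}^{N-1}d_k,\qquad w_j=x_j^*-x_N^*=\sum_{k=j}^{N-1}t_kg_k,
\]
and let $X_j=D(x_j,x_N)+R_j$. By \eqref{desc} we have $P_0+R_0\le D_0$. Summing \eqref{comp} over $k=j,\dots,N-1$ gives
\begin{equation}\label{key}
X_j+ah_j\le(S_jh_j-P_j)+\ip{g_j}{w_j}.
\end{equation}
For $j<N$, the right inequality in \eqref{smooth} and $\|g_j\|^2\le2d_j$ give
\begin{equation}\label{fN}
f(x_N)\le h_j+\|g_j\|^2+\|x_N-x_j\|^2\le h_j+2X_j .
\end{equation}
We will sum \eqref{key} over $0\le j<N$ with the weights
\[
\pi_j=\frac{t_j}{S_jS_{j+1}}=\frac1{S_{j+1}}-\frac1{S_j},\qquad \sum_j\pi_j=\frac{T}{aS_0}.
\]

The first term on the right of \eqref{key} telescopes:
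\begin{equation}\label{tel}
\sum_j\pi_j(S_jh_j-P_j)=\sum_j\Big(\frac{P_j}{S_j}-\frac{P_{j+1}}{S_{j+1}}\Big)=\frac{P_0}{S_0}.
\end{equation}
For the second term, the relation $t_jg_j=w_j-w_{j+1}$ gives
\begin{align}
\pi_j\ip{g_j}{w_j}&=\frac{\|w_j\|^2-\|w_{j+1}\|^2+t_j^2\|g_j\|^2}{2S_jS_{j+1}}\nonumber\\
&=\Big(\frac{\|w_j\|^2}{2S_j^2}-\frac{\|w_{j+1}\|^2}{2S_{j+1}^2}\Big)
+\frac{\pi_j}2\Big(\frac{\|w_j\|^2}{S_j}+\frac{\|w_{j+1}\|^2}{S_{j+1}}\Big)
+\frac{t_j^2\|g_j\|^2}{2S_jS_{j+1}}.\label{split}
\end{align}
We estimate the three parts of \eqref{split} in turn.

By \eqref{hyp} and \eqref{desc}, $\|w_0\|\le\|x_0^*-\bar x^*\|+\|x_N^*-\bar x^*\|\le2\sqrt{\kappa D_0}$. As $S_0\ge6\kappa$, the first part sums to at most $D_0/(3S_0)$.

By \eqref{hyp}, both $\|w_j\|^2$ and $\|t_jg_j\|^2$ are at most $\kappa(X_j+\delta)$. Hence $\|w_{j+1}\|^2\le4\kappa(X_j+\delta)$, and the second part is at most $\frac5{12}\pi_j(X_j+\delta)$.

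For the third part there are two cases. If $d_j\ge\delta$, then $t_j^2\|g_j\|^2\le\kappa d_j$, so this part is at most $d_j/(12S_{j+1})$. Exchanging the order of summation shows that
\[
\sum_j\frac{d_j}{S_{j+1}}=\sum_j\pi_jR_j+\frac{R_0}{S_0}\le\sum_j\pi_jX_j+\frac{R_0}{S_0}.
\]
If $d_j<\delta$, then $t_j\|g_j\|\le\sqrt{\kappa\delta}$ and $\|g_j\|\le\sqrt{2\delta}$. In this case the third part equals $\frac12\pi_jt_j\|g_j\|^2\le\pi_j\sqrt{\kappa/2}\,\delta$.

Combining these estimates with \eqref{key} and \eqref{tel}, we obtain
\[
\sum_j\pi_j\Big(\frac12X_j+ah_j\Big)\le\frac{4D_0}{3S_0}+\Big(\frac5{12}+\sqrt{\frac\kappa2}\Big)\delta\sum_j\pi_j .
\]
By \eqref{fN}, the left side is at least $\frac14f(x_N)\sum_j\pi_j$. Therefore
\[
f(x_N)\le\frac{16aD_0}{3T}+\Big(\frac53+2\sqrt{2\kappa}\Big)\delta\le\frac{32\kappa D_0}{T}+5\sqrt\kappa\,\delta .\qedhere
\]
\end{proof}

The first consequence requires no further assumption on the kernel.

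\begin{corollary}\label{cor:all}
Let $B$ be the diameter of the set of subgradients of $\omega$ on the closed ball with center $\bar x$ and radius $\sqrt{2D_0/\mu}$. Then $B<\infty$, and for all $N\ge1$,
\[
f(x_N)-\bar f\le L\Big(\frac{32D_0}{\mu}+\frac{5B^2}{\mu^2}\Big)N^{-1/3}.
\]
\end{corollary}

\begin{proof}
A real-valued convex function has bounded subgradients on bounded sets. The ball contains all iterates by \eqref{desc}. So \eqref{hyp} holds with $\kappa=N^{2/3}$ and $\delta=B^2/\kappa$, and $\sum_{k<N}t_k\ge N$ by Lemma \ref{lem:descent}.
\end{proof}

\begin{corollary}\label{cor:holder}
Let $1\le p\le2$, and suppose that $D_\omega^{x^*}(u,x)\le\frac\nu2\|u-x\|^2+\Lambda\|u-x\|^p$ for all $u,x$ and $x^*\in\partial\omega(x)$. With $\varepsilon=D_0/(\mu N)$,
\[
f(x_N)-\bar f\le138\,L\max\Big\{\frac\nu\mu\,\varepsilon,\ \Big(\frac{2\Lambda}\mu\Big)^{4/(p+2)}\varepsilon^{\beta_p}\Big\}.
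\]
\end{corollary}

\begin{proof}
Let $\rho(r)=\frac\nu2r^2+\Lambda r^p$ and choose $r$ with $r\sqrt{\rho(r)}=\varepsilon$. By Lemma \ref{lem:mod}, \eqref{hyp} holds with $\kappa=4\rho(r)/r^2\ge2$ and $\delta=\rho(r)$. Theorem \ref{thm:upper} gives $f(x_N)\le138\,\varepsilon\rho(r)/r^2$. Now either $\rho(r)\le\nu r^2$ or $\rho(r)\le2\Lambda r^p$. In the latter case $\varepsilon^2\le2\Lambda r^{p+2}$, and so
$\varepsilon\rho(r)/r^2\le2\Lambda\varepsilon r^{p-2}\le(2\Lambda)^{4/(p+2)}\varepsilon^{\beta_p}$.
\end{proof}

For example, $\lambda\|x\|_1+\frac12\|x\|^2$ satisfies the hypothesis with $p=1$, $\nu=1$ and $\Lambda=2\lambda\sqrt n$. For a kernel with $\nu$-Lipschitz gradient one may take $\Lambda=0$, and the rate is $O(1/N)$.

\subsection{Optimality of the rates}\label{sec:lower}

Let $W_p(N)$ be the supremum of $f(x_N)-\bar f$ over all runs of the exact method, in all dimensions, for which $L=1$, $D_0\le1$, and $\omega=\frac12\|\cdot\|^2+J$ with $J$ convex and $(p,1)$-smooth. On this class the constant step-size $t_k=1$ has error at most $1/N$, by \eqref{classic}.

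\begin{theorem}\label{thm:sharp}
For every $p\in[1,2]$ there is $c_p>0$ such that
\[
c_p\,N^{-\frac{3p-2}{p+2}}\le W_p(N)\le350\,N^{-\frac{3p-2}{p+2}}\qquad\text{for all }N\ge1 .
\]
The lower bound is attained on instances with $x_0^*=0$ on which all $N$ exact step-sizes are unique.
\end{theorem}

\begin{proof}
The upper bound is Corollary \ref{cor:holder} with $\mu=\nu=\Lambda=1$. For $J=0$ the method is gradient descent with unit step-size, whose worst-case error is $\|x_0-\bar x\|^2/(4N+2)$ \cite{dt}. Thus $W_p(N)\ge1/(2N+1)$, which settles the case $p=2$ and any bounded range of $N$.

Let now $p<2$ and let $N$ be large in terms of $p$. Put $\theta=1-1/p\in[0,\frac12)$. The letter $C$ denotes constants depending only on $p$. We first prescribe $f$ and a trajectory, and then find a kernel that generates it.

\medskip\noindent\emph{Step 1: stages and step-sizes.}
Put $\alpha=(2-p)/(2+p)$. Let $m$ be the integer with $N^\alpha\le2^{-m}N<2N^\alpha$, and let $M=\lfloor2^{-m}N\rfloor$. Divide the indices $0,\dots,N-1$ into consecutive stages $s=0,\dots,m$ of lengths
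\[
N_s=\Big\lceil\frac{2^{-s}N}{(s+1)^2}\Big\rceil\quad(0<s<m),\qquad N_m=M,\qquad N_0=N-\sum_{s=1}^mN_s .
\]
For $k$ in stage $s$ set $t_k=\tau_s$, where $\tau_s=(s+1)^6$ for $s<m$ and $\tau_m=M$. Let
\[
\sigma_s=2^sN^{-2},\qquad\eta=\sqrt{\sigma_m}.
\]
For large $N$ we have $N_0\ge N/2$ and $M\ge(m+1)^6$. Consequently, for $0\le s\le m$,
\begin{equation}\label{par1}
\frac{2^{-s}N}{2(s+1)^2}\le N_s\le2^{1-s}N,\qquad\tau_s\ge(s+1)^6,\qquad\sum_{l=0}^mN_l\sigma_l\le\frac CN .
\end{equation}
Since $M\asymp N^\alpha$, $\eta^2M\asymp1/N$ and $1-2\theta=(2-p)/p$, we also have
\begin{equation}\label{par2}
M(\eta M)^{1-2\theta}\asymp1,\qquad\eta^2M^3\asymp N^{2\alpha-1}=N^{-\beta_p}.
\end{equation}

\medskip\noindent\emph{Step 2: the objective and the trajectory.}
We work in $\RR^{m+2}\times\RR^{M+2}$, numbering the coordinates of each factor from $0$. Let $G\in\RR^{m+2}$ have entries $G_0=\sqrt{\sigma_0/2}$ and $G_{s+1}=\sqrt{\sigma_s/2}$, and define
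\[
f(u,\xi)=\max_{0\le a\le G}\Big\{\ip au-\frac12\|a\|^2\Big\}+\frac12\|\xi\|^2 .
\]
This function is convex and has minimum $0$ at $\bar x=0$. Its gradient in $u$ is the projection of $u$ onto the box $[0,G]$, so $\nabla f$ is $1$-Lipschitz.

In the first factor, define
\[
Y_s=\frac1{G_s}\Big(\sum_{l=s}^mN_l\sigma_l\Big)e_s\quad(0\le s\le m),\qquad Y_{m+1}=0 .
\]
Let $y_0=Y_0$, and during stage $s$ let $y_k$ move from $Y_s$ to $Y_{s+1}$ in $N_s$ equal steps. For $k$ in stage $s$, let $a_k$ agree with $G$ in the coordinates $0,\dots,s+1$ and vanish elsewhere, so that $\|a_k\|^2=\sigma_s$. Put $a_N=G$ and
\[
u_k=y_k+a_k,\qquad \chi_k=\ip G{y_k}.
\]
The vectors $y_k$ are nonnegative, and both $y_k$ and $y_{k+1}$ are supported in $\{s,s+1\}$ when $k$ is in stage $s$. Hence, for $k<N$,
\begin{equation}\label{block1}
\begin{gathered}
\chi_k-\chi_{k+1}=\|a_k\|^2,\qquad \ip{a_k}{u_{k+1}}=\chi_k,\\
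\ip{a_k}{u_j}=\chi_j+\|a_j\|^2\quad(j\le k),\qquad\ip{a_k}{u_i}\le\chi_i+\|a_k\|^2\quad(i>k).
\end{gathered}
\end{equation}
By \eqref{par1} we have $\|Y_s\|\le C2^{-s/2}$, and therefore
\begin{equation}\label{ystep}
\|y_{k+1}-y_k\|\le C(s+1)^2\sqrt{\sigma_s}\qquad\text{for $k$ in stage $s$.}
\end{equation}

In the second factor, write $\bar k=(k-N+M)_+$ for the position within the last stage, and let $\gamma_l=\eta(l-2)_+$. Define
\[
\xi_k=\gamma_{\bar k}e_{\bar k}-\gamma_{\bar k+2}e_{\bar k+2}\quad(k<N),\qquad\xi_N=\eta M^{3/2}e_0,\qquad
\zeta_k=M\big(\gamma_{\bar k}e_{\bar k}+\gamma_{\bar k+1}e_{\bar k+1}\big)\quad(k\le N).
\]
Both $\xi_k$ and $\zeta_k$ vanish when $\bar k=0$, and only $\xi_N$ has a nonzero coordinate $0$. Inspection of the supports gives, for $k<N$ and $j<i\le N$,
\begin{equation}\label{block2}
\zeta_k-\zeta_{k+1}=t_k\xi_k,\quad\ip{\xi_k}{\xi_{k+1}}=0,\quad
\ip{\xi_j}{\zeta_j-\zeta_i}\ge M\gamma_{\bar\jmath}^2,\quad\ip{\xi_i}{\zeta_i-\zeta_j}\ge0 .
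\end{equation}

Set $x_k=(u_k,\xi_k)$. Then $g_k=\nabla f(x_k)=(a_k,\xi_k)$ and $\|x_k\|\le C$. By \eqref{block1}, \eqref{block2} and \eqref{par2},
\begin{equation}\label{traj}
\ip{g_k}{x_k-x_{k+1}}=\|g_k\|^2\quad(k<N),\qquad f(x_N)\ge\tfrac12\eta^2M^3\asymp N^{-\beta_p}.
\end{equation}
Put $z_0=0$ and $z_{k+1}=z_k-t_kg_k$. The second component of $z_k$ is $\zeta_k$. We need a kernel whose gradient at $x_k$ is $z_k$.

\medskip\noindent\emph{Step 3: values of the kernel.}
Let $\Gamma_k=\eta^2\bar k^2$ for $k<N$, and $\Gamma_N=\eta^2M^3$. Define
\[
d_k=\frac{t_k\|a_k\|^2}4+\frac{\Gamma_{k+1}}{480},\qquad\omega_0=0,\qquad\omega_{k+1}=\omega_k+\ip{z_k}{x_{k+1}-x_k}+d_k,
\]
and $D_{ij}=\omega_i-\omega_j-\ip{z_j}{x_i-x_j}$. Fix $j<i$. Let $\ell_s$ be the number of indices among $j,\dots,i-1$ that lie in stage $s$, and put $Q=\sum_s\tau_s\sigma_s\ell_s^2>0$. We claim that
\begin{equation}\label{claim}
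\min\{D_{ij},D_{ji}\}\ge\frac{Q+\Gamma_i}{480}.
\end{equation}
Identity \eqref{step} is purely algebraic, so it holds for these numbers. Summing it and using \eqref{block2}, we get
\begin{align}
D_{ij}&=\sum_{k=j}^{i-1}t_k\Big(\ip{a_k}{u_{k+1}-u_i}+\frac{\|a_k\|^2}4\Big)+\ip{\xi_i}{\zeta_i-\zeta_j}+\frac1{480}\sum_{k=j+1}^{i}\Gamma_k,\label{fwd}\\
D_{ji}&=\sum_{k=j}^{i-1}t_k\Big(\ip{a_k}{u_j-u_{k+1}}-\frac{\|a_k\|^2}4\Big)+\ip{\xi_j}{\zeta_j-\zeta_i}-\frac1{480}\sum_{k=j+1}^{i}\Gamma_k.\label{bwd}
\end{align}
By \eqref{block1}, the bracket in \eqref{fwd} is at least $\chi_{k+1}-\chi_i+\frac14\|a_k\|^2\ge\frac14(\chi_k-\chi_i)$. The bracket in \eqref{bwd} equals
\[
\chi_j-\chi_k+\|a_j\|^2-\tfrac14\|a_k\|^2\ \ge\ \tfrac16(\chi_j-\chi_{k+1}).
\]
The last inequality is clear for $k=j$, and for $k>j$ it follows from $\|a_k\|^2\le2\|a_{k-1}\|^2\le2(\chi_j-\chi_k)$. Since $\chi$ drops by $\sigma_s$ at each step of stage $s$, the first sum in each of \eqref{fwd} and \eqref{bwd} is at least
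\[
\frac16\sum_s\tau_s\sigma_s(1+\dots+\ell_s)\ge\frac Q{12}.
\]
With \eqref{block2}, this proves \eqref{claim} for $D_{ij}$, and also for $D_{ji}$ when $\bar\imath=0$.

Suppose that $\bar\imath\ge1$ and put $Q'=Q+M\gamma_{\bar\jmath}^2$. Then $\ell_m=\bar\imath-\bar\jmath\ge1$, so $\eta\bar\imath\le3\eta\ell_m+\gamma_{\bar\jmath}$. As $Q\ge M\eta^2\ell_m^2$, the Cauchy--Schwarz inequality gives $M\eta^2\bar\imath^{\,2}\le10Q'$. It follows that
\[
\Gamma_i\le10Q',\qquad\sum_{k\le i}\Gamma_k\le2M\eta^2\bar\imath^{\,2}\le20Q'.
\]
Now \eqref{bwd} and \eqref{block2} yield $D_{ji}\ge Q'/12-Q'/24\ge(Q+\Gamma_i)/264$. This proves \eqref{claim}.

\medskip\noindent\emph{Step 4: primal and dual distances.}
By \eqref{ystep}, \eqref{par1} and the Cauchy--Schwarz inequality,
\[
\|y_i-y_j\|^2\le C\Big(\sum_s(s+1)^2\sqrt{\sigma_s}\,\ell_s\Big)^2\le CQ\sum_s\frac{(s+1)^4}{\tau_s}\le CQ .
\]
Also $\|a_i-a_j\|^2\le\|a_i\|^2\le2\|a_{i-1}\|^2\le2Q$, and $\|\xi_i\|^2,\|\xi_j\|^2\le2\Gamma_i$. Hence $\|x_i-x_j\|^2\le C(Q+\Gamma_i)$.

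Since $\ell_s\le N_s$ and $\sigma_s\ell_s^2\le Q$, the first component of $z_i-z_j$ has norm at most
\[
\sum_s\tau_s\sqrt{\sigma_s}\,\ell_s\le Q^\theta\sum_s\tau_s\big(\sqrt{\sigma_s}N_s\big)^{1-2\theta}
\le Q^\theta\Big(2\sum_{s<m}(s+1)^62^{-s(1-2\theta)/2}+M(\eta M)^{1-2\theta}\Big).
\]
This is at most $CQ^\theta$, by \eqref{par2} and because $\theta<\frac12$. The second component vanishes if $\bar\imath=0$, and otherwise
\[
\|\zeta_i-\zeta_j\|\le3M\eta\bar\imath\le3M(\eta M)^{1-2\theta}\Gamma_i^\theta\le C\Gamma_i^\theta .
\]
Together with \eqref{claim}, these estimates give a constant $c>0$, depending only on $p$, such that
\begin{equation}\label{data}
D_{ij}>0,\qquad D_{ij}\ge c\|x_i-x_j\|^2,\qquad\|z_i-z_j\|\le CD_{ij}^\theta\qquad\text{for all }i\ne j .
\end{equation}

\medskip\noindent\emph{Step 5: the kernel.}
Let $J_k=\omega_k-\frac c2\|x_k\|^2$ and $v_k=z_k-cx_k$. In the notation of Lemma \ref{lem:interp},
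\[
\Delta_{ij}=D_{ij}-\frac c2\|x_i-x_j\|^2\ge\frac12D_{ij}>0 .
\]
The points $x_k$ are bounded, so $\|x_i-x_j\|\le C\|x_i-x_j\|^{2\theta}\le CD_{ij}^\theta$. Thus \eqref{data} gives $\|v_i-v_j\|\le C\Delta_{ij}^\theta$. The lemma provides a $(p,C)$-smooth convex $J$ for which $\omega=\frac c2\|\cdot\|^2+J$ satisfies $\partial\omega(x_k)=\{z_k\}$. By \eqref{traj}, the points $x_0,\dots,x_N$ form the unique run of the exact method for $(f,\omega)$ from $x_0^*=0$. Moreover $D(0,x_0)\le\frac c2\|x_0\|^2+C\|x_0\|^p\le C$.

It remains to normalize. For $r>0$, the pair $r^2f(\cdot/r)$ and $c^{-1}r^2\omega(\cdot/r)$ has the iterates $rx_k$. The objective still has $L=1$. The kernel is $\frac12\|\cdot\|^2$ plus a $(p,Cr^{2-p})$-smooth function, and the initial Bregman distance is at most $Cr^2$. For a small $r$ depending only on $p$, this instance is admissible for $W_p(N)$. Its error is $r^2f(x_N)\ge c_pN^{-\beta_p}$.
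\end{proof}

For $p<2$ the instance depends on $N$ and has dimension $O(N^{(2-p)/(2+p)})$. For $p=1$ its kernel is a polyhedral function plus $\frac12\|\cdot\|^2$, the form usual in linearized Bregman iterations.

\section{Examples}\label{sec:ex}

\subsection{Well-conditioned kernels}
The conclusion suggested by \eqref{classic} does hold when the kernel is close enough to the Euclidean one.

\begin{proposition}
Let $\nabla\omega$ be $\nu$-Lipschitz. If $\nu/\mu\le3+2\sqrt2$, then the exact method has nonincreasing function values, and $f(x_N)-\bar f\le LD_0/(\mu(N+1))$. For every larger ratio $\nu/\mu$ there are quadratic $f$ and $\omega$ on $\RR^2$ and a starting point with $f(x_1)>f(x_0)$.
\end{proposition}

\begin{proof}
Let $\phi$ be the angle between $e=x_k-x_{k+1}$ and $e^*=x_k^*-x_{k+1}^*=t_kg_k$. The inequality $(\mu+\nu)\ip{e^*}{e}\ge\mu\nu\|e\|^2+\|e^*\|^2$ of \cite[Theorem 2.1.12]{nes} gives $\cos\phi\ge2\sqrt{\mu\nu}/(\mu+\nu)$. By \eqref{exact} we have $\|e\|=\|g_k\|/(L\cos\phi)$, so \eqref{smooth} yields
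\[
f(x_{k+1})\le f(x_k)-\frac{\|g_k\|^2}L\Big(1-\frac{(\mu+\nu)^2}{8\mu\nu}\Big).
\]
The bracket is nonnegative exactly when $\nu/\mu\le3+2\sqrt2$. The rate then follows from the last claim of Lemma \ref{lem:descent}. For $f=\frac L2\|x\|^2$, $\omega(x)=\frac12\ip{x}{\mathrm{diag}(\mu,\nu)x}$ and $x_0=(\sqrt\mu,\sqrt\nu)$, the displayed inequality is an equality at $k=0$.
\end{proof}

\subsection{Sparse least squares}
The trivial estimate $f(x_N)-\bar f\le LD_0/\mu$ holds for every kernel. In the main application of the method, no bound depending only on $L$, $\mu$, $D_0$ and $N$ tends to zero. So a smoothness parameter such as $B$ or $\Lambda$ is needed in Corollaries \ref{cor:all} and \ref{cor:holder}.

\begin{proposition}
Let $A=\mathrm{diag}(1,1,\sqrt2)$, $f(x)=\frac12\|Ax-b\|^2$, $L=2$ and $\omega(x)=\lambda\|x\|_1+\frac12\|x\|^2$. For every even $N\ge4$ there are $b$ and $\lambda$ such that the exact method started at $x_0=x_0^*=0$ has $f(x_N)-\bar f\ge LD_0/100$.
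\end{proposition}

\begin{proof}
Take $b=(v,1,0)$ with $v>0$, so that $\bar x=b$ and $\bar f=0$. Define
\[
u_0=-v,\qquad u_{k+1}=\frac12\Big(u_k-\frac1{u_k}\Big),\qquad
t_0=\frac\lambda v+\frac{1+v^{-2}}2,\qquad t_k=\frac{1+u_k^{-2}}2\quad(k\ge1).
\]
Suppose that $u_k\ne0$ for $k<N$, that $u_k>-v$ for $1\le k\le N$, and that $\sum_{k<N}t_k<\lambda$. Substitution in \eqref{iter} and \eqref{exact} shows that the iterates for $1\le k\le N$ are
\[
x_k=(v+u_k,0,0),\qquad x_k^*=\Big(\lambda+v+u_k,\ \sum_{j<k}t_j,\ 0\Big),\qquad g_k=(u_k,-1,0).
\]
The recursion for $u_k$ is Newton's method for $u^2+1$. As is classical \cite{strang}, $u_0=\cot(\pi\varphi)$ implies $u_k=\cot(2^k\pi\varphi)$.

Let $\varphi^*\in[\frac{13}{16},\frac56)$ have the $N$-digit binary expansion $0.11\,01\,01\cdots01$. For $1\le k<N$ the fractional part of $2^k\varphi^*$ lies in $(0,\frac34)$, and it equals $\frac12$ exactly when $k=N-1$. Put $v=-\cot(\pi\varphi)$ and let $\varphi\downarrow\varphi^*$. Eventually $1.49\le v\le1.74$ and $u_k>-1$ for $1\le k<N$. The numbers $u_0,\dots,u_{N-2}$ stay away from zero, while $u_{N-1}\uparrow0$ and $u_N\to+\infty$.

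Choose $\lambda=2/u_{N-1}^2$. Then $\sum_{k<N}t_k=(\frac1v+\frac14+o(1))\lambda<\lambda$, so all three conditions hold. Finally,
\[
f(x_N)\ge\frac{u_N^2}2=\frac{(1+o(1))\lambda}{16},\qquad LD_0=2\omega(\bar x)=2(1+v+o(1))\lambda\le5.5\lambda ,
\]
which proves the claim for $\varphi$ close to $\varphi^*$.
\end{proof}

\section{Conclusion}
The last iterate of the exact cut-and-project method converges at a rate governed by the smoothness of the kernel. The sharp dimension-free exponent is $(3p-2)/(p+2)$, which runs from $1/3$ for Lipschitz regularizers to $1$ for smooth ones. An implementation with exact step-sizes should therefore return its best iterate, which has error $O(1/N)$ by Lemma \ref{lem:descent}. Our lower bound uses a dimension that grows with $N$, and we have not determined the exponent in a fixed dimension.

\end{document}
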